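# Projected PI control on non-convex reference sets: a sharp two-point bound for plants with two outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the low-gain anti-windup PI controller of Lorenzetti and Weiss (2022) extends to non-convex sets of references, for stable plants with two outputs. Its integrator is confined to a compact convex set and is followed by a static block. The controller must track the constant references near a compact connected set $R$, while the steady-state image of the convex set stays in an open set $S$. We define an angle $\alpha^*$ by inspecting the points outside $S$ two at a time. If $\alpha^*=0$, no continuous static block solves the problem. If $\alpha^*>0$, none can keep the steady-state error below $c$ times the distance from the reference to $R$ with $c<1/\sin\alpha^*$. When the steady-state map of the plant has a $C^2$ right inverse on $S$, both limits are sharp, even among blocks that make this map strongly monotone. For three outputs, we give a problem that has a smooth solution but no monotone one.

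## 1 Introduction

Integral action is the standard means of making a stable plant follow a constant reference. For nonlinear plants, a small integral gain suffices when the steady-state input-output map is strongly monotone (Desoer and Lin, 1985). Operating limits complicate the task, since the integrator must be kept away from values that the plant should not reach.

Lorenzetti and Weiss (2022) use projected dynamical systems (PDS) to confine the integrator to a compact convex set $U$, and they insert a static block $\mathcal N$ before the plant. Let $G$ be the steady-state map of the plant. They prove that if $H=G\circ\mathcal N$ is strongly monotone, then all the references in $H(U)$ are tracked at low gain. For their recommended block, a right inverse of $G$, the set $H(U)$ is convex. Safe regions need not be convex. In their synchronverter example, the field current is proportional to the distance of the power pair $(P,Q)$ from a fixed point, so a lower limit on this current forbids a disc.

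Our aim is to find what can be achieved by *any* choice of $U$ and of a continuous block $\mathcal N$, with $H$ allowed to be non-monotone and non-injective. For two outputs we prove a lower bound on the steady-state error, given by a condition on pairs of forbidden outputs. If $G$ has a $C^2$ right inverse on the safe region, monotone designs come arbitrarily close to this bound. In that setting, dropping monotonicity improves neither the connected sets of references that can be tracked nor the best error ratio. For three outputs we show that it does enlarge the class of solvable problems.

Closest to our setting is Simpson-Porco (2021), who treats infeasible references in discrete time, through a variational inequality, assuming strong monotonicity and convex constraints. Vanspranghe et al. (2025) remove the gain restriction for passive plants, again with convex constraints. Hauswirth et al. (2020) study anti-windup gradient flows on non-convex sets, with optimization as the goal. We are not aware of an earlier bound valid for all static blocks.

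Our designs come from the theory of close-to-convex functions (Kaplan, 1952). Lewandowski (1958, 1960) showed that their images are the linearly accessible domains of Biernacki (1937), whose complements are unions of non-crossing rays. Versions with sectors are due to Pommerenke (1965) and Koepf (1989). These results describe one given domain. Here a domain has to be found between $R$ and $S$, and a competing map $H$ may fold arbitrarily. The new ingredients are a topological obstruction for two points and a Helly-type argument showing that two points suffice.

Sect. 2 collects background material and Sect. 3 formulates the problem. The main result is in Sect. 4. Sect. 5 solves the case of a forbidden disc and gives the example with three outputs.

## 2 Background on PDS and conformal maps

**Notation.** We write $|\cdot|$ for the Euclidean norm, $d$ for distance, and $\angle(a,b)\in[0,\pi]$ for the angle between nonzero vectors. We identify $\mathbb R^2$ with $\mathbb C$, and $\mathbb D$ is the open unit disc. The ray $z+[0,\infty)e^{i\theta}$ is denoted by $\ell(z,\theta)$. Two rays *cross* if they are not parallel and have a common point that is the initial point of neither.

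Let $U\subset\mathbb R^p$ be compact and convex, with nearest-point projection $P_U$ and outward normal cone
$$\mathrm{nor}_U(u)=\{e\mid\langle e,u'-u\rangle\le0\ \ \forall u'\in U\}.$$
The projection of $w$ onto the tangent cone of $U$ at $u$ is $\Pi_U(u,w)$. By Moreau's decomposition,
$$w=\Pi_U(u,w)+\nu,\qquad \nu\in\mathrm{nor}_U(u),\qquad \nu\perp\Pi_U(u,w).\tag{2.1}$$

Let $H:U\to\mathbb R^p$ be continuous and *strongly monotone*, i.e., $\langle H(u)-H(u'),u-u'\rangle\ge\mu|u-u'|^2$ for some $\mu>0$. For each $z\in\mathbb R^p$, Brouwer's theorem gives a fixed point $T(z)$ of $u\mapsto P_U(u+z-H(u))$. Equivalently, $z-H(T(z))\in\mathrm{nor}_U(T(z))$. It follows that
$$\langle z-z',T(z)-T(z')\rangle\ge\mu|T(z)-T(z')|^2,\tag{2.2}$$
so $T(z)$ is unique and continuous in $z$.

We use three classical facts, see Ahlfors (1979, Ch. 6) and Duren (1983, Chs. 2, 3).

**(C1)** *Schwarz–Christoffel formula.* A conformal map $F$ of $\mathbb D$ onto the interior of a simple polygon with turning angles $\beta_l$ satisfies $F'(\zeta)=F'(0)\prod_l(1-\zeta/\zeta_l)^{-\beta_l/\pi}$, where the points $\zeta_l\in\partial\mathbb D$ correspond to the vertices.

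**(C2)** *Convexity.* If $E$ is holomorphic on $\mathbb D$, with $E'\ne0$ and $\mathrm{Re}(1+\zeta E''/E')>0$, then $E$ is univalent and $E(\rho\mathbb D)$ is convex for $0<\rho\le1$.

**(C3)** *Koebe's and Carathéodory's theorems.* Let $F_n$ be univalent on $\mathbb D$ with $F_n(0)=r_0$. Then $|F_n'(0)|/d(r_0,\partial F_n(\mathbb D))\in[1,4]$. If $|F_n'(0)|$ stays in a compact subset of $(0,\infty)$, a subsequence converges locally uniformly to a univalent $F$. Along it, each compact subset of $F(\mathbb D)$ eventually lies in $F_n(\mathbb D)$. Moreover, $F(\mathbb D)$ contains every domain that contains $r_0$ and lies in all the $F_n(\mathbb D)$.

## 3 Problem formulation

The plant is $\dot x=f_0(x,v)$, $y=g(x)\in\mathbb R^p$, where $f_0\in C^2$, $g\in C^1$, and $v$ ranges over an open set $\mathcal V\subset\mathbb R^m$.

> **Assumption 1.** There is a $C^1$ map $\Xi$ on $\mathcal V$ such that $\Xi(v)$ is an exponentially stable equilibrium of the plant for each constant input $v\in\mathcal V$.

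This assumption is in force throughout, and $G=g\circ\Xi$. The closed loop, with gain $k>0$ and constant reference $r$, is
$$\dot x=f_0\big(x,\mathcal N(u_I+\tau_pk(r-y))\big),\qquad \dot u_I=\Pi_U(u_I,k(r-y)).\tag{3.1}$$
We are given a nonempty compact connected set $R$ of required references and an open set $S\supset R$ of allowed outputs. Constraints on the input are covered by taking $\mathcal V$ to be the allowed inputs and $S=G(\mathcal V)$.

**Definition 3.1.** A *design* consists of a compact convex set $U\subset\mathbb R^p$ with nonempty interior, a continuous map $\mathcal N:\mathcal U\to\mathcal V$ on an open set $\mathcal U\supset U$, and a number $\tau_p\ge0$. Put $H=G\circ\mathcal N$. The design is *safe* if $H(U)\subset S$. It is *monotone* if $\mathcal N\in C^2$ and $H$ is strongly monotone on $\mathcal U$.

Monotone designs are those considered by Lorenzetti and Weiss (2022, Assumption 2).

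**Definition 3.2.** A design has the *error bound* $\varphi$ on $B\subset\mathbb R^p$ if there are $\kappa,\varepsilon>0$ with the following property. For $k\in(0,\kappa]$ and $r\in B$, every maximal Carathéodory solution of (3.1) with $u_I(0)\in U$ and $|x(0)-\Xi(\mathcal N(u_I(0)))|\le\varepsilon$ is global and satisfies
$$\limsup_{t\to\infty}|r-y(t)|\le\varphi(r).$$
The design *tracks* $R$ if it has the error bound $0$ on a neighbourhood of $R$. Its *error ratio* is the infimum of the $c\ge0$ for which it has the error bound $c\,d(r,R)$ on every bounded set, with $\inf\emptyset=\infty$.

**Proposition 3.3.** *Consider any design, and let $u\in U$ and $0\ne e\in\mathrm{nor}_U(u)$.*

*(a) If the design tracks $R$, then $H(u)+e\notin R$.*

*(b) If it has the error bound $c\,d(r,R)$ on every bounded set, then $|e|\le c\,d(H(u)+e,R)$.*

*Proof.* For small $k$, put $x_k=\Xi(\mathcal N(u+\tau_pke))$ and $r_k=H(u+\tau_pke)+e$. Then $(x_k,u)$ is an equilibrium of (3.1) for the reference $r_k$, with error $e$. As $k\to0$, we have $x_k\to\Xi(\mathcal N(u))$ and $r_k\to H(u)+e$. Both claims follow by applying Definition 3.2 to these constant solutions. ∎

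## 4 Closed-loop performance limits

In this section $p=2$.

**Definition 4.1.** Let $\alpha\in(0,\pi/2]$ and $z\notin R$. The ray $\ell(z,\theta)$ is *$\alpha$-clear* if $\angle(e^{i\theta},r-z)\ge\alpha$ for all $r\in R$. The *two-point condition* is:

$(T_\alpha)$ For any $z_1,z_2\notin S$, possibly equal, there are $\alpha$-clear rays from $z_1$ and from $z_2$ that do not cross.

We denote by $\alpha^*$ the supremum of the $\alpha$ for which $(T_\alpha)$ holds, with $\alpha^*=0$ if there are none.

The angle $\alpha^*$ depends only on $R$ and $S$. The next assumption is needed only to construct designs.

> **Assumption 2.** There is a map $G^{-1}_{\rm right}\in C^2(S;\mathcal V)$ such that $G\circ G^{-1}_{\rm right}$ is the identity on $S$.

**Theorem 4.2.** *Let $p=2$ and let Assumption 1 hold.*

*(i) If some safe design tracks $R$, then $\alpha^*>0$. Every safe design has error ratio at least $1/\sin\alpha^*$, where $1/0=\infty$.*

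*(ii) Let Assumption 2 hold as well, and let $0<\alpha<\alpha^*$. Then there is a safe monotone design, with $\tau_p=0$ and $H$ holomorphic, that tracks $R$ and has error ratio at most $1/\sin\alpha$.*

The proof occupies Appendix A. Combining the two parts gives the following.

**Corollary 4.3.** *Let $p=2$ and let Assumptions 1 and 2 hold. The following are equivalent:*

1. *Some safe design tracks $R$.*
2. *Some safe monotone design tracks $R$.*
3. *$\alpha^*>0$.*

*The infimum of the error ratio equals $1/\sin\alpha^*$, both over all safe designs and over the safe monotone ones.*

**Remark 4.4.** For $\tau_p=0$, part (i) remains valid if the error is multiplied by an invertible matrix $K$ before it is integrated. Indeed, $Ke\in\mathrm{nor}_U(u)$ if and only if $e\in\mathrm{nor}_{K^\top U}(K^\top u)$, so we may replace $U$ and $H$ by $K^\top U$ and $H\circ K^{-\top}$. The same argument covers projection in a constant weighted norm. Controllers that transform $r$ and $y$ separately are outside the scope of the bound.

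## 5 Two examples

### 5.1 References around a forbidden disc

Let $0<a<1$ and $0<\omega<\pi$, and take
$$R=\{e^{i\phi}\mid\omega\le\phi\le2\pi-\omega\},\qquad S=\{y\mid |y|>a\}.$$

**Proposition 5.1.** *With $\alpha_0=\omega-\arcsin a$, we have $\alpha^*=\min\{\pi/2,\max\{0,\alpha_0\}\}$.*

*Proof.* For $|z|\le a$, the function $\phi+\mathrm{Arg}(1-ze^{-i\phi})$ is a continuous argument of $e^{i\phi}-z$. It differs from $\phi$ by at most $\arcsin a$, so on $R$ it lies in $[\alpha_0,2\pi-\alpha_0]$. Hence the parallel rays $\ell(z,0)$ establish $(T_\alpha)$ for $0<\alpha\le\min\{\alpha_0,\pi/2\}$.

Now let $0<\alpha_0<\alpha\le\pi/2$ and $z=iae^{i\alpha_0}$. The above argument equals $\alpha_0$ at $\phi=\omega$. Write its value at $\phi=2\pi-\omega$ as $2\pi+\chi$, so that $\chi+\alpha_0\in(-\pi,0]$. Since
$$\mathrm{Re}\big((e^{-i\omega}-z)e^{i\alpha_0}\big)=\sqrt{1-a^2}+a\sin2\alpha_0>0,$$
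we have $\chi+\alpha_0>-\pi/2$. Thus every $\alpha$-clear ray from $z$ has its angle in $[\chi+\alpha,\alpha_0-\alpha]\subset(-\pi/2,0)$. By symmetry, those from $\bar z$ have angles in $(0,\pi/2)$. As $z$ lies directly above $\bar z$, any two such rays cross, and $(T_\alpha)$ fails.

Finally, $\alpha^*$ is nonincreasing in $a$. The case $\alpha_0\le0$ follows by comparison with radii $a'\uparrow\sin\omega$. ∎

The choice $\mathcal N=G^{-1}_{\rm right}$ requires the convex hull of $R$ to miss the disc, that is, $\omega>\pi/2+\arcsin a$. Under Assumption 2, the exact condition for solvability is $\omega>\arcsin a$, which allows an arc longer by half a circle. For $a=1/2$, the best error ratio is $2/\sqrt3$ when $\omega=\pi/2$, and $2$ when $\omega=\pi/3$. For $\omega\le\pi/6$ no safe design tracks $R$, although each forbidden point has a ray escaping through the gap.

### 5.2 A plant with three outputs

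Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. The lines
$$\Lambda_1=\{(s,1,-1)\},\quad\Lambda_2=\{(-1,s,1)\},\quad\Lambda_3=\{(1,-1,s)\},\qquad s\in\mathbb R,$$
are at distance $2$ from each other. Let $Z_j\subset\Lambda_j$ be the segment $|s|\le10$. Put
$$S=\mathbb R^3\setminus(Z_1\cup Z_2\cup Z_3),\qquad R=\{r\in[-20,20]^3\mid d(r,\Lambda_j)\ge\tfrac14,\ j=1,2,3\}.$$
The set $R$ is a cube with three disjoint tunnels, so it is connected.

**Theorem 5.2.** *For the plant $\dot x=-x+v$, $y=x$ in $\mathbb R^3$, no safe monotone design tracks $R$, but a safe design with $\mathcal N\in C^\infty$ and $\tau_p=0$ does.*

*Proof. Step 1: Monotone designs fail.* Suppose that a safe monotone design tracks $R$, and let $T$ be as in (2.2). The map $e(z)=z-H(T(z))$ is continuous, and by safety it does not vanish on $Z_j$.

For $z\in Z_j$, the map $T$ is constant on the ray $z+[0,\infty)e(z)$. This ray misses $R$ by Proposition 3.3(a), so it stays in the $j$th tunnel until it leaves the cube. Hence $\langle e(z),\mathbf e_j\rangle$ is nonzero, and its sign is constant on $Z_j$. The ray from the appropriate endpoint of $Z_j$ therefore contains two points $a_j^\pm$ of the tunnel with $j$th coordinate $\pm10$. Let $u_j=T(a_j^+)=T(a_j^-)$.

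For all signs $\sigma,\tau$ we have $a_1^\sigma-a_2^\tau=10\sigma\mathbf e_1-10\tau\mathbf e_2+b$, with $|b|\le\sqrt6+\frac12<3$. Put $w=u_1-u_2$. A suitable choice of signs in (2.2) gives $10(|w_1|+|w_2|)\le3|w|$. Arguing cyclically for $w'=u_2-u_3$ and $w''=u_3-u_1$, we obtain
$$|w_1|+|w_2|\le\tfrac37|w_3|,\qquad |w'_2|+|w'_3|\le\tfrac37|w'_1|,\qquad |w''_3|+|w''_1|\le\tfrac37|w''_2|.$$
Since $w+w'+w''=0$, the number $M=|w_3|+|w_1'|+|w_2''|$ is at most the sum of the three left sides. Thus $M\le\frac37M$, so $M=0$ and $u_1=u_2$.

The segment $[a_1^+,a_2^+]$ now lies in the convex set $H(u_1)+\mathrm{nor}_U(u_1)$. By Proposition 3.3(a), this set contains at most one point of $R$. But the segment passes through $R$ between two tunnels, a contradiction.

*Step 2: A non-monotone design.* Let $\epsilon\in(0,1/20]$, to be fixed below. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Take $U=[-21,21]^3$ and
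$$\mathcal N(u)=H(u)=u-40\sum_j\chi_j(u)\mathbf e_j,\qquad\chi_j(u)=\chi\big(d(u,\Lambda_j)^2/\epsilon^2\big).$$
If $u\in U$ and $H(u)\in\Lambda_j$, then $u\in\Lambda_j$, and the $j$th coordinate of $H(u)$ is at most $-19$. So the design is safe.

Consider the references $r\in U$ with $d(r,\Lambda_j)\ge1/5$ for all $j$. They form a neighbourhood of $R$. Write $u=u_I$ and $\xi=x-H(u)$, so that $\dot\xi=-\xi-DH(u)\dot u$. While $|\xi|\le1$, we have $|\dot u|\le114k$. Hence the bound $|\xi|\le\epsilon$ is preserved when $k$ is small, depending on $\epsilon$, and solutions starting with this bound are global. In the time scale $kt$,
$$u'=\Pi_U\Big(u,\ r-u+40\sum_j\chi_j(u)\mathbf e_j-\xi\Big),\qquad|u'|\le114.$$

Let $\mathcal T$ be the $\epsilon$-neighbourhood of the three lines. Suppose that $u$ comes within $\epsilon$ of $\Lambda_j$ during an interval of length $h=1/2280$. Then it stays within $1/10$ of $\Lambda_j$ throughout this interval, and $\Pi_U$ can alter only its $j$th coordinate.

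Let $b\perp\mathbf e_j$ be the unit vector pointing from $r$ to the nearest point of $\Lambda_j$. On our interval, $\lambda=\langle u-r,b\rangle\ge1/10$, and so $\lambda'=-\lambda-\langle\xi,b\rangle\le-1/20$. Within distance $\epsilon$ of $\Lambda_j$, the values of $\lambda$ range over an interval of length $2\epsilon$. Thus $u$ spends at most $40\epsilon$ in $\mathcal T$ during any interval of length $h$.

Since $r\in U$, (2.1) gives $|u-r|'\le-|u-r|+40\cdot\mathbf 1_{\mathcal T}(u)+\epsilon$. Therefore
$$\limsup|u-r|\le\frac{1600\epsilon}{1-e^{-h}}+\epsilon.$$
Fix $\epsilon$ so that this is below $1/10$. Then eventually $u\notin\mathcal T$ and $H(u)=u$. From that time on,
$$\frac{d}{dt}\big(|u-r|^2+k|x-r|^2\big)\le-2k|x-r|^2.$$
So $x-r$ is square integrable. Its derivative is bounded, hence $y=x\to r$. ∎

## 6 Conclusions

For stable two-output plants with a $C^2$ steady-state right inverse on the safe region, a test on pairs of forbidden outputs decides which compact connected reference sets the projected PI controller can track at low gain. The same test gives the best error ratio, and monotone designs suffice for both purposes. With three outputs they do not suffice, and we have no characterization in that case. Our construction involves a limit of conformal maps and gives no explicit value for the admissible gain.

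## Appendix A. Proof of Theorem 4.2

Steps 1 and 2 prove (i). Steps 3 to 6 prove (ii).

*Step 1: The obstruction for two points.* Let $H:U\to\mathbb C$ be continuous. For $z\notin H(U)$, define the compact set
$$\Theta(z)=\{e\mid |e|=1,\ z=H(u)+te\text{ for some }t>0\text{ and }u\in U\text{ with }e\in\mathrm{nor}_U(u)\}.$$

**Lemma A.1.** *For any $z_1,z_2\notin H(U)$ there are $e_j\in\Theta(z_j)$ such that the rays $z_j+[0,\infty)e_j$ do not cross.*

*Proof.* Parametrize the boundary of $U+\overline{\mathbb D}$ counterclockwise by $w(\sigma)$, $\sigma\in[0,1]$. Write $u(\sigma)=P_Uw(\sigma)$ and $w(\sigma)-u(\sigma)=e^{i\theta(\sigma)}\in\mathrm{nor}_U(u(\sigma))$. We can arrange that $\theta$ is continuous and nondecreasing from $0$ to $2\pi$.

Since $U$ is convex, $z_j-H$ has a continuous argument $A_j$ on $U$. Put $\psi_j(\sigma)=A_j(u(\sigma))-\theta(\sigma)$. Then $\psi_j(1)=\psi_j(0)-2\pi$, and $\psi_j(\sigma)\in2\pi\mathbb Z$ implies $e^{i\theta(\sigma)}\in\Theta(z_j)$. In particular, $\Theta(z_j)\neq\emptyset$.

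Suppose that all the pairs of rays cross. Then $z_1\ne z_2$, and we may assume that the coordinates were rotated so that $z_2-z_1>0$. Rays from $z_1,z_2$ with angles $\theta_1,\theta_2\in(-\pi,\pi]$ cross exactly when $0<\theta_1<\theta_2<\pi$ or $0<-\theta_1<-\theta_2<\pi$. So all the directions lie in one open half-plane, and by reflection we may assume it is the upper one. By compactness, there is a $\beta$ such that the angles of $\Theta(z_1)$ lie in $(0,\beta)$ and those of $\Theta(z_2)$ lie in $(\beta,\pi)$.

Choose $\sigma_1<\sigma_2$ with $\theta(\sigma_1)=\beta$ and $\theta(\sigma_2)=\pi$. Normalize $A_j$ so that $\psi_j(0)\in(0,2\pi)$. Then
$$\begin{gathered}\psi_1\in(-2\pi,0)\text{ on }[\sigma_1,1],\\ \psi_2\in(0,2\pi)\text{ on }[0,\sigma_1],\qquad\psi_2\in(-2\pi,0)\text{ on }[\sigma_2,1].\end{gathered}\tag{A.1}$$

At every point of $U$ we have $\rho_2e^{iA_2}-\rho_1e^{iA_1}=z_2-z_1>0$, where $\rho_j=|z_j-H|>0$. With congruences modulo $2\pi$, this implies:

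- (a) if $A_1\equiv0$, then $A_2\equiv0$;
- (b) if $A_2\equiv\pi$, then $A_1\equiv\pi$;
- (c) if $A_1+A_2\equiv\pi$, then $\cos A_1<0$;
- (d) $0<A_1<A_2\le\pi$ is impossible, because $\rho_2\sin(A_2-A_1)=-(z_2-z_1)\sin A_1$.

By (a), the function $\Phi=A_1+i(A_2-\pi)$ has no zero on $U$. Hence a continuous argument $\phi(\sigma)$ of $\Phi(u(\sigma))$ satisfies $\phi(1)=\phi(0)$. As $A_1>0$ at $\sigma=0$, we take $\phi(0)\in(-\pi/2,\pi/2)$. We now follow $\phi$ using (A.1).

On $[0,\sigma_1]$ we have $A_2>0$, so by (a), $\Phi$ avoids the negative imaginary axis. Thus $\phi\in(-\pi/2,3\pi/2)$. At $\sigma_1$ we have $A_1<\beta<A_2$, so (d) gives $\phi(\sigma_1)>0$.

On $[\sigma_1,\sigma_2]$ we have $A_1<\pi$, so by (b), $\Phi$ avoids the positive real axis. Thus $\phi\in(0,2\pi)$. At $\sigma_2$ we have $A_2<\pi$, so $\phi(\sigma_2)>\pi$.

On $[\sigma_2,1]$ we have $|A_2-A_1|<2\pi$. If $\Phi=s(-1+i)$ with $s>0$, then (c) gives $s>\pi/2$, and so $A_2-A_1=\pi+2s>2\pi$. Therefore $\phi\ne3\pi/4$ on this interval.

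It follows that $\phi(1)>3\pi/4>\phi(0)$, a contradiction. ∎

*Step 2: The lower bound.* Consider a safe design. By Lemma A.1, $(T_\alpha)$ holds as soon as
$$\angle(e,r-z)\ge\alpha\qquad\forall\,z\notin S,\ e\in\Theta(z),\ r\in R.\tag{A.2}$$

Suppose that the design tracks $R$. The triples $(z,e,r)$ in (A.2) form a closed set. On it the angle is continuous, it is positive by Proposition 3.3(a), and it tends to $\pi$ uniformly as $|z|\to\infty$. So (A.2) holds for some $\alpha>0$, and $\alpha^*>0$.

Suppose next that the design has the error bound $c\,d(r,R)$ on every bounded set. By Proposition 3.3(b), $t\le c\,d(H(u)+te,R)$ for all $t>0$ and all unit vectors $e\in\mathrm{nor}_U(u)$. Letting $t\to\infty$ gives $c\ge1$.

Let $z=H(u)+t_0e$ and $r$ be as in (A.2), with $\phi=\angle(e,r-z)<\pi/2$. For $s=|r-z|/\cos\phi$ we get
$$s<t_0+s\le c\,|z+se-r|=c\,s\sin\phi.$$
Thus (A.2) holds with $\alpha=\arcsin(1/c)$, and $c\ge1/\sin\alpha^*$. This proves (i).

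*Step 3: From pairs to finite sets.* We say that $\ell(z',\theta')$ *cuts* $\ell(z,\theta)$ if the following three conditions hold:

- the rays cross, at a point $b$;
- the angles can be chosen with $\theta'<\theta<\theta'+\pi$;
- the wedge $b+[0,\infty)e^{i\theta'}+[0,\infty)e^{i\theta}$ misses $R$.

**Lemma A.2.** *Assume $(T_\alpha)$, and let $Z\subset\mathbb C\setminus S$ be finite. One can choose an $\alpha$-clear ray from each point of $Z$ so that none of the chosen rays cuts another.*

*Proof.* Since $R$ is connected, so is the set of directions from $z$ to $R$. Hence the $\alpha$-clear directions at $z\in Z$ form a nonempty closed arc $I(z)=[\theta^-(z),\theta^+(z)]$, shorter than $2\pi$. We call $\ell(z,\theta^-(z))$ a *first ray* and $\ell(z,\theta^+(z))$ a *last ray*.

We claim that no last ray cuts a first ray. Suppose that the last ray $\ell(z,\theta')$ cuts the first ray $\ell(w,\theta)$. After a rotation, $w-z>0$ and $0<\theta'<\theta<\pi$. If $I(z)\subset(0,\theta']$ and $I(w)\subset[\theta,\pi)$, then all the clear rays from $z$ and $w$ cross, contrary to $(T_\alpha)$. So $[0,\theta']\subset I(z)$ or $[\theta,\pi]\subset I(w)$. These cases are mirror images, and we treat the second.

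The wedge at $w$ between the angles $\theta$ and $\pi$ misses $R$, and so does the wedge of the cut. Their union contains the wedge at $z$ between $\theta'$ and $\pi$. Also, $\ell(z,\pi)$ is $\alpha$-clear, being a subray of the $\alpha$-clear ray $\ell(w,\pi)$. So no direction from $z$ to $R$ lies in $(\theta'-\alpha,\pi+\alpha)$. Then $[\theta',\pi]\subset I(z)$, which is impossible for a last ray. This proves the claim.

Now start with the first rays and rotate them counterclockwise, one at a time. We maintain the following property, which is trivial at the start:

$(*)$ Any ray in the plane that cuts a currently chosen ray also cuts a first ray.

Suppose that a chosen ray $\ell_2=\ell(z_2,\theta_2)$ cuts a chosen ray $\ell_1=\ell(z_1,\theta_1)$, where $\theta_2\in I(z_2)$ and $\theta_2<\theta_1<\theta_2+\pi$. Use coordinates in which $\ell_1$ is the positive imaginary axis. Then $\mathrm{Re}\,z_2<0$, and $\ell_2$ passes above $0$.

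Every ray $\ell(z_2,\theta)$ with $\theta_2\le\theta<\theta_1$ cuts $\ell_1$, because the wedge shrinks as $\theta$ increases. By $(*)$ and the claim, none of them is a last ray. Hence $\theta_1\in I(z_2)$, and we replace $\ell_2$ by the vertical ray $\ell(z_2,\theta_1)$.

To verify $(*)$, let $\ell$ cut this new ray. Then $\ell$ starts to the left of $z_2$ and passes above it. Moreover, $R$ misses the set $W$ of points on or above $\ell$ with real part at least $\mathrm{Re}\,z_2$. If $\ell$ passes above $0$, it crosses $\ell_1$. Otherwise it crosses $\ell_2$ from above, between the abscissas $\mathrm{Re}\,z_2$ and $0$. In both cases the wedge of the crossing lies in $W$. Thus $\ell$ cuts $\ell_1$ or $\ell_2$, and hence it cuts a first ray.

Each replacement strictly increases one angle within its arc, and only the directions of first rays ever occur. So the procedure stops, with no cuts left. ∎

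*Step 4: A polygon and two conformal maps.* Let $0<\alpha<\alpha^*$ and put $\gamma=\pi/2-\alpha$. Choose $\alpha_1>\alpha$ such that $(T_{\alpha_1})$ holds. For now assume $S\ne\mathbb C$, and let $(z_j)$ be a dense sequence in $\mathbb C\setminus S$.

Fix $n$. Lemma A.2 gives $\alpha_1$-clear rays $\ell_j=\ell(z_j,\theta_j)$, without cuts, from the distinct points among $z_1,\dots,z_n$. Let $\Sigma_j$ be the closed sector with bisector $\ell_j$ and half-angle $\alpha$. All the sectors miss the domain
$$\Omega=\{y\mid d(y,R)<\eta\},\qquad\eta=d(R,\mathbb C\setminus S)\sin(\alpha_1-\alpha).$$

Slide each apex forward along its bisector, by less than $1/n$, to a point $\tilde z_j$. This shrinks the sectors and the rays, for which we keep the same names, and creates no cuts. Each side moves transversally to itself. So, for generic displacements, no apex lies on a side of another sector and no three sides meet.

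Take a regular polygon $K$ whose interior contains $\Omega$, the apexes and all the intersections of sides. We require each side to leave $K$ through the interior of an edge, whose outward normal makes an angle less than $\alpha$ with that side. This holds if $K$ has enough edges, is generically rotated and is large enough.

Let $D$ be the component of $\mathrm{int}\,K\setminus\bigcup_j\Sigma_j$ that contains $\Omega$. The union of the sectors with $\mathbb C\setminus\mathrm{int}\,K$ is connected, so $D$ is simply connected. By the general position, $D$ is a single wedge near each boundary point. Hence $\partial D$ is a simple polygon, which we orient counterclockwise.

Give each edge of $D$ a label $s$:

- $s=1$ on a side of angle $\theta_j+\alpha$, which is traversed away from the apex;
- $s=-1$ on a side of angle $\theta_j-\alpha$, which is traversed towards the apex;
- $s=0$ on $\partial K$.

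At a vertex with turning angle $\beta$, where the label changes from $s$ to $s'$, put $\delta=\beta+\gamma(s'-s)$. These numbers sum to $2\pi$. We show that $\delta\ge0$.

At an apex, $\beta=-2\gamma$ and $s'-s=2$, so $\delta=0$. All the other vertices have $\beta\in(0,\pi)$, which settles the cases $s'\ge s$. Where a side meets $\partial K$, we have $\beta>\gamma$ by the choice of $K$, so $\delta>0$.

There remains a vertex $b$ with $s=1$ and $s'=-1$, between $\Sigma_1$ and $\Sigma_2$, say. Here we may take $\theta_2=\theta_1+\delta$. Suppose that $\delta<0$. The vectors $b-\tilde z_1$ and $\tilde z_2-b$ have angles $\theta_1+\alpha$ and $\theta_1+\alpha+\beta=\theta_2+\pi-\alpha$. Both lie in $(\theta_1,\theta_2+\pi)$, an interval shorter than $\pi$. So
$$\tilde z_2-\tilde z_1=t_1e^{i\theta_1}-t_2e^{i\theta_2}\qquad\text{with }t_1,t_2>0,$$
and the two bisectors cross. Their wedge lies on or to the right of the line of $\ell_1$, whereas $b\in\overline D$ lies strictly to its left. Since $D$ is connected and misses both bisectors, it misses the wedge. As $R\subset D$, the ray $\ell_2$ cuts $\ell_1$, a contradiction.

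We now pair $D$ with a convex domain. This is the device of Kaplan (1952), in a polygonal form as in Koepf (1989). Fix $r_0\in R$, and let $F_n:\mathbb D\to D$ be conformal with $F_n(0)=r_0$. With the notation of (C1), define
$$q(\zeta)=iq_0+\sum_l\frac{\delta_l-\beta_l}{\pi}\log(1-\zeta/\zeta_l),\qquad q_0\in\mathbb R.$$
The coefficients sum to zero. Hence the bounded harmonic function $\mathrm{Im}\,q$ is constant on each arc between consecutive points $\zeta_l$, and it jumps by $-\gamma(s'-s)$ at $\zeta_l$. Choose $q_0$ so that its boundary values are $-\gamma s$. Then $|\mathrm{Im}\,q|\le\gamma$ on $\mathbb D$.

Define $E_n$ by $E_n(0)=0$ and $E_n'=F_n'e^{-q}$. Then $|E_n'(0)|=|F_n'(0)|$, and (C1) gives
$$\mathrm{Re}\Big(1+\frac{\zeta E_n''}{E_n'}\Big)=\sum_l\frac{\delta_l}{2\pi}\,\mathrm{Re}\,\frac{\zeta_l+\zeta}{\zeta_l-\zeta}>0,\qquad\Big|\mathrm{Arg}\frac{F_n'}{E_n'}\Big|\le\gamma.\tag{A.3}$$

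*Step 5: The design.* By (C3), $\eta\le|F_n'(0)|\le4(|r_0-z_1|+1)$, and by (C2), $E_n$ is univalent. Along a subsequence, $F_n\to F$ and $E_n\to E$, with $F,E$ univalent and $\Omega\subset F(\mathbb D)$. Both inequalities in (A.3) pass to the limit, the first remaining strict by the minimum principle.

The set $F_n(\mathbb D)$ omits a point within $1/n$ of $z_j$ whenever $n\ge j$, so (C3) gives $z_j\notin F(\mathbb D)$. Since $F(\mathbb D)$ is open and $(z_j)$ is dense in $\mathbb C\setminus S$, we obtain $F(\mathbb D)\subset S$.

Choose $\rho<\rho'<1$ with $R\subset F(\rho\mathbb D)$, and put
$$U=E(\rho\overline{\mathbb D}),\quad\mathcal U=E(\rho'\mathbb D),\quad H=F\circ E^{-1},\quad\mathcal N=G^{-1}_{\rm right}\circ H,\quad\tau_p=0.$$
If $S=\mathbb C$, use the same formulas with $F(\zeta)=E(\zeta)=M\zeta$ and $M$ large.

The sets $U,\mathcal U$ are convex by (C2), the design is safe, and $R\subset\mathrm{int}\,H(U)$. On $\mathcal U$, the derivative $H'$ lies in the convex set $\{w\mid|\mathrm{Arg}\,w|\le\gamma,\ \mathrm{Re}\,w\ge\mu\}$, for some $\mu>0$. So do the difference quotients of $H$, which are averages of $H'$. In particular, the design is monotone.

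For $r\in\mathbb C$, let $u^*=T(r)$ and $e^*=r-H(u^*)\in\mathrm{nor}_U(u^*)$. If $r\in H(U)$, then $e^*=0$. If $e^*\ne0$ and $u\in U\setminus\{u^*\}$, then $\angle(e^*,u-u^*)\ge\pi/2$. Hence $\angle(e^*,H(u)-H(u^*))\ge\alpha$, and $|r-H(u)|\ge|e^*|\sin\alpha$. The last inequality also holds for $u=u^*$. Since $R\subset H(U)$,
$$|e^*|\le d(r,R)/\sin\alpha.\tag{A.4}$$

*Step 6: Convergence of the closed loop.* It remains to show that $r-y(t)\to e^*$, with $\kappa$ and $\varepsilon$ uniform for $r$ in a bounded set. We use a composite Lyapunov function, as Simpson-Porco (2021, Theorem 3.1) does in discrete time.

Write $u=u_I$ and $\xi=x-\Xi(\mathcal N(u))$. The Jacobian $A(u)$ of the plant at $\Xi(\mathcal N(u))$ is Hurwitz and is $C^1$ in $u$. Let $Q(u)>0$ solve $A^\top Q+QA=-I$, and put $W=\xi^\top Q(u)\xi$. Below, $C$ is a sufficiently large constant, independent of $k$ and of $r$ in the bounded set. By the compactness of $U$, there is an $\varepsilon_1>0$ such that, while $|\xi|\le\varepsilon_1$,
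$$\dot W\le-\tfrac14|\xi|^2+C|\dot u|^2,\qquad|y-H(u)|\le C|\xi|,\qquad|\dot u|\le Ck.$$

Choose $w_0>0$ such that $W\le w_0$ implies $|\xi|<\varepsilon_1$. For small $k$, the set $W\le w_0$ is invariant. Choose $\varepsilon$ so that this set contains all the states with $|\xi|\le\varepsilon$. Solutions starting there are bounded, hence global (Lorenzetti and Weiss, 2022, Proposition 3.1).

Put $\tilde u=u-u^*$, $\tilde y=y-H(u^*)$ and $J=-\langle e^*,\tilde u\rangle\ge0$. By (2.1) and strong monotonicity,
$$\frac{d}{dt}\tfrac12|\tilde u|^2\le k\langle\tilde u,e^*-\tilde y\rangle\le-kJ-\frac{k\mu}{2}|\tilde u|^2+kC|\xi|^2.$$
Also by (2.1), $|\dot u|^2=k\langle\dot u,e^*-\tilde y\rangle$. Since $H$ is Lipschitz on $U$,
$$\dot J=-\frac{|\dot u|^2}{k}-\langle\dot u,\tilde y\rangle\le-\frac{|\dot u|^2}{2k}+kC\big(|\tilde u|^2+|\xi|^2\big).$$
With $a=\mu/(4C)$, the function $L=\frac12|\tilde u|^2+aJ+W$ satisfies
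$$\dot L\le-kJ-\frac{k\mu}{4}|\tilde u|^2-\Big(\frac14-kC(1+a)\Big)|\xi|^2-\Big(\frac a{2k}-C\Big)|\dot u|^2.$$
For small $k$, $L$ therefore decays exponentially, and $r-y(t)\to e^*$. Since $e^*=0$ on $H(U)$, the design tracks $R$. By (A.4), its error ratio is at most $1/\sin\alpha$. ∎
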